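# Optimal Reconciled Representations: A Unified Width Law for Neural Networks on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cui and Gouza showed that every real function on $\{0,1\}^n$ is an inner product of a weight vector with $2^n$ monomial features. We determine how many features are needed when the features are neurons. For exact representation with sigmoids, the optimal number is $2^n/(n+2)+O(2^{2n/3})$. For uniform error $2^{-b}$ with $b\to\infty$, it is asymptotic to $2^nb/(n^2+nb)$ for sigmoid and ReLU neurons, and to $2^nb/(n^2+b)$ for threshold neurons.

## 1 Introduction

A learning model with binary inputs has to reproduce an unknown mapping $g:\{0,1\}^n\to\mathbb R$. The main theorem of Zhang, Cui and Gouza [20, Theorem 1] writes every such mapping as
$$g(x)=\psi^\top\kappa(x),\qquad \psi,\kappa(x)\in\mathbb R^D,$$
where the feature kernel $\kappa$ lists the $D=2^n$ multilinear monomials. A particular model is then described by its reconciling function, which computes $\psi$ from the model variables.

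No fixed kernel can have smaller dimension, because its coordinates must span all functions. To reduce $D$, the kernel has to be learned along with $\psi$, as in a network with one hidden layer. In this paper we find the optimal dimension of such a kernel, including the leading constant, at every vanishing error level. Section 2 states the theorem and proves the lower bounds. Section 3 reviews the earlier representations, and Section 4 gives the constructions.

## 2 Optimal Model Representation

We consider the activations $\sigma(z)=1/(1+e^{-z})$, $\mathrm{relu}(z)=\max(z,0)$ and $\mathrm{step}(z)=1[z>0]$. A network of width $D$ with activation $\varphi$ is a function
$$f(x)=\psi^\top\kappa(x)=\sum_{j=1}^D u_j\,\varphi(w_j^\top x+c_j).$$
Let $D_\varphi(n,\epsilon)$ be the least $D$ such that every $g:\{0,1\}^n\to[-1,1]$ is within $\epsilon$, at every point, of such a network. For $\epsilon=0$, scaling removes the restriction on the range. We write $\log$ for the binary logarithm.

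**Theorem 1.**

*(i) The optimal width for exact representation satisfies*
$$\frac{2^n}{n+2}\le D_\sigma(n,0)\le\frac{2^n}{n+2}+O(2^{2n/3}).$$

*(ii) Let $n$ and $b$ tend to infinity, with no relation assumed between them. Then*
$$D_\sigma(n,2^{-b})\sim D_{\rm relu}(n,2^{-b})\sim\frac{2^n\,b}{n^2+nb},\qquad D_{\rm step}(n,2^{-b})\sim\frac{2^n\,b}{n^2+b}.$$

Part (ii) can be read as follows. The target contains about $2^nb$ bits. A neuron stores $n^2$ bits in the position of its hyperplane, and a further $b$ bits in each variable that affects its output continuously. The theorem says that these two capacities add. For example, at $b=n$ a sigmoid network needs about $2^n/(2n)$ neurons. Even optimal exact interpolation, or optimal storage of one binary digit at a time, would use twice as many.

### 2.1 Approximation Error Analysis

**Proof of the lower bounds.** A sigmoid network depends smoothly on $P=D(n+2)$ variables. If $P<2^n$, its image in $\mathbb R^{2^n}$ has measure zero. This gives the lower bound in (i).

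For (ii), let $\epsilon=2^{-b}$. There are at least $2^{(b-2)2^n}$ *grid functions*, meaning functions with values in $4\epsilon\mathbb Z\cap[-1,1]$.

For sigmoids we use the substitution of Bartlett and Williamson [3], taking $u_j$, $e^{-c_j}$ and $e^{-w_{ji}}$ as variables. For each point $x$ and each midpoint $\tau$ of consecutive grid values,
$$(f(x)-\tau)\prod_j\bigl(1+e^{-w_j^\top x-c_j}\bigr)$$
is a polynomial of degree at most $P$. There are $M\le2^{n+b}$ such polynomials, and approximants of different grid functions give different strict sign vectors. By Warren's theorem [18], $M$ polynomials of degree at most $P$ in $P$ variables have at most $(4eM)^P$ strict sign vectors. Hence
$$(b-2)2^n\le D(n+2)(n+b+4).$$

For the other activations, recall that the cube has at most $2^{n^2}$ threshold functions when $n\ge2$. Once the set where each neuron is positive has been fixed, $f$ lies in a linear space of dimension at most $\nu D$. Here $\nu=1$ for step and $\nu=n+1$ for relu. Approximants of different grid functions are $2\epsilon$-separated in the maximum norm and have norm at most $1+\epsilon$. Comparing volumes, one such space contains at most $((1+2\epsilon)/\epsilon)^{\nu D}$ of them. Thus
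$$(b-2)2^n\le D\bigl(n^2+\nu(b+1)\bigr).\qquad\blacksquare$$

## 3 Classic Model Representation Analysis

This section compares Theorem 1 with the closest earlier results and collects the tools we take from them.

### 3.1 Product Feature Model Analysis

Replacing monomials by products of univariate affine functions turns $D$ into a tensor rank. Blekherman and Teitler [4] showed that $2\lceil2^n/(n+1)\rceil$ such features suffice. Their factor two comes from writing the target as a difference of two points of an open set of representable functions. Buczyński and Michałek [7] recently removed this factor asymptotically for large three-way tensors. Montúfar and Rauh [14] used $O(2^n\log n/n)$ softplus features to construct universal restricted Boltzmann machines.

### 3.2 Interpolating Network Analysis

Bubeck et al. [6] interpolate $N$ points in general position in $\mathbb R^n$ with $4\lceil N/n\rceil$ ReLU neurons. Madden and Thrampoulidis [13], building on [19], need about $2N/n$ smooth neurons for generic points, and they prove the lower bound $N/(n+2)$. Their upper bound uses a Jacobian of full rank and then doubles the network. The cube is neither generic nor in general position. Nevertheless, Theorem 1(i) attains their lower bound on the cube up to an exponentially small relative error.

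### 3.3 Hyperplane Model Analysis

Aaronson et al. [1] used Hamming spheres to cover any subset of the cube exactly by $O(2^n/n)$ hyperplanes. Johnston [11] improved this to the optimal order $O(2^n/n^2)$. These results concern Boolean targets and do not give a trade-off between width and precision.

Call $A\subseteq\{0,1\}^m$ a *flat* if its affine hull contains no other cube point. A generic combination of the equations of the hull, suitably scaled, gives an affine function $\ell_A$ with $\ell_A=0$ on $A$ and $|\ell_A|\ge1$ on the rest of the cube. A *simplex* is an affinely independent flat. Products of flats are flats, subsets of simplices are simplices, and every function on a simplex extends to an affine function.

If $k$ is a power of two, then $\{0,1\}^k$ is partitioned into $2^k/k$ *spheres* $\{y:\operatorname{dist}(y,v)=1\}$, where dist is Hamming distance. To see this, index the coordinates by $\mathbb F_2^{\log k}$ and take as centres the $v$ with $\sum_i v_i\,i=0$. Each sphere is a simplex, since $\operatorname{dist}(\cdot,v)$ is affine on the cube.

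**Lemma 1.** *For $1\le t\le m$, every subset of $\{0,1\}^m$ can be partitioned into simplices of size $t$ and at most $\sum_{i<t}\binom mi$ singletons.*

**Lemma 2.** *Let $t=\lfloor m-m/\sqrt{\log m}\rfloor$. Let $S\subseteq\{0,1\}^m$ be a random set whose law is invariant under all permutations of the $2^m$ points. Then $S$ has a partition into simplices with at most $(1+o(1))\,\mathbb E\lceil|S|/t\rceil$ parts in expectation. The $o(1)$ depends only on $m$.*

We say that a function *costs* at most $D$ if it is a limit of networks of width $D$. Costs are subadditive.

**Lemma 3.**

*(a) Multiplication by the indicator of a subcube does not increase cost. In particular, a function of $j$ coordinates costs at most $2^j$.*

*(b) Every function $\{0,1\}^n\to\{0,1\}$ costs $O(2^n/n^2)$.*

*(c) For $\sigma$ and relu, every function $\{0,1\}^m\to\mathbb R$ costs $O(2^m/m)$.*

The proofs are in the Appendix. Lemma 2 follows from a theorem of Odlyzko [15]. Lemma 3(b) is Johnston's bound with a partition in place of a cover, and we claim no novelty for it. Grouping the rows of a table by the patterns they use, as we do repeatedly below, is an idea of Lupanov [12].

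## 4 Neural Network Model Approximation Analysis

We first prove the upper bound in Theorem 1(i), and then the upper bounds in (ii).

### 4.1 Exact Sigmoid Network Representation

We construct a network that computes zero and has a surjective Jacobian. Its neurons come in orbits under flips of about $n/3$ coordinates, which makes their sum cheap to cancel. Two lemmas show that this symmetry wastes almost no variables.

Let $T(\theta)\subseteq\mathbb R^q$ be the span of $h$ vectors that depend analytically on $\theta\in\mathbb R^d$. For a subspace $\Lambda\subseteq\mathbb R^q$, let $\operatorname{rk}(\Lambda)$ be the maximum, over $\theta$, of the rank of the inner-product pairing between $\Lambda$ and $T(\theta)$.

**Lemma 4.** *Let $\rho\ge1$, and suppose that $\dim\Lambda\le\rho\operatorname{rk}(\Lambda)$ for every $\Lambda$. Put $J=\lfloor\rho\rfloor+h$. Then $T(\theta_1)+\dots+T(\theta_J)=\mathbb R^q$ for almost all $\theta_1,\dots,\theta_J$.*

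This adapts the stationarity argument for secant varieties of Ådlandsvik [2] and of Blomenhofer and Casarotti [5].

Put $s=\lfloor(n-2)/3\rfloor$ and $p=n-s\ge2s+2$. Read the first $2s+2$ coordinates of $x\in\{0,1\}^p$ as two binary numbers $a,a'$ of $s+1$ bits each, and write their sum in binary:
$$a+a'=\sum_{i=0}^{s+1}2^id_i(x).$$
Define $\Gamma(x)=(1,x,d_1(x),\dots,d_{s+1}(x))\in\mathbb R^{n+2}$, omitting the digit $d_0$.

**Lemma 5.** *For large $n$, every $B\subseteq\{0,1\}^p$ satisfies $|B|\le\frac{2^p}{n+2}\dim\operatorname{span}\Gamma(B)$.*

**Proof of Theorem 1(i).** Write the inputs as $(x,y)\in\{0,1\}^p\times\{0,1\}^s$. For $\theta\in\mathbb R^{n+1}$, let $\phi_\theta(x,y)=\sigma(\theta^\top(1,x,y))$. For a character $\chi$ of the group $\{0,1\}^s$, put
$$F_x(\theta)=\sum_y\chi(y)\phi_\theta(x,y).$$
Let $T_\chi(\theta)\subseteq\mathbb R^{2^p}$ be spanned by the vector $(F_x)_x$ and its $n+1$ partial derivatives.

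*Step 1: the rank condition.* We verify the hypothesis of Lemma 4 for $T_\chi$ with $\rho=2^p/(n+2)+1$. The rank is estimated through leading terms, in the spirit of Draisma [8].

Consider the affine function
$$a+a'-\tfrac32-\sum_{i=1}^s2^{i+1}y_i.$$
At $y(x)=(d_2(x),\dots,d_{s+1}(x))$ it equals $d_0+2d_1-\frac32$. This value has sign $\xi(x)=2d_1(x)-1$ and modulus at most $\frac32$. At every other $y$ the modulus is at least $\frac52$.

Let $\omega$ be a small generic perturbation of its coefficient vector. The signs are unchanged, and $y(x)$ still uniquely minimizes $|\omega^\top(1,x,y)|$. The minimum values $\mu(x)>0$ are now distinct, because the vectors $\xi(x)(1,x,y(x))$ are distinct.

Put $C_x=\sum_y\chi(y)\,1[\omega^\top(1,x,y)>0]$. As $|z|\to\infty$, we have $\sigma(z)-1[z>0]\sim-\operatorname{sgn}(z)e^{-|z|}$ and $\sigma'(z)\sim e^{-|z|}$. So at $\theta=K\omega$, as $K\to\infty$,
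$$\bigl(F_x-C_x,\nabla F_x\bigr)=\chi(y(x))\,e^{-K\mu(x)}\Bigl[\bigl(-\xi(x),1,x,y(x)\bigr)+o(1)\Bigr].\tag{1}$$
The vector $(-\xi(x),1,x,y(x))$ is the image of $\Gamma(x)$ under a fixed invertible linear map.

Given $\Lambda\ne0$, let $\Lambda'=\{\lambda\in\Lambda:\sum_x\lambda_xC_x=0\}$. Order the coordinates by increasing $\mu$, choose an echelon basis of $\Lambda'$, and let $B$ be its set of leading coordinates. Then $|B|\ge\dim\Lambda-1$.

For a basis vector $\lambda$, equation (1) shows that $\sum_x\lambda_x(F_x,\nabla F_x)$, after rescaling, converges to the vector $(-\xi(x),1,x,y(x))$ of its leading coordinate. Hence
$$\operatorname{rk}(\Lambda)\ge\dim\operatorname{span}\Gamma(B).$$
Also $\operatorname{rk}(\Lambda)\ge1$. This is clear if $B\ne\emptyset$, and otherwise $\sum_x\lambda_xF_x$ has a nonzero limit for every nonzero $\lambda\in\Lambda$. Lemma 5 now gives $\dim\Lambda\le|B|+1\le\rho\operatorname{rk}(\Lambda)$.

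*Step 2: a surjective Jacobian.* By Lemma 4, we can choose $\theta_1,\dots,\theta_J$, with $J\le2^p/(n+2)+n+3$, so that $\sum_jT_\chi(\theta_j)=\mathbb R^{2^p}$ for all $\chi$ simultaneously. Take the $2^sJ$ neurons
$$\phi_{\theta_j}(x,y\oplus v),\qquad j\le J,\quad v\in\{0,1\}^s,$$
each with output weight one. Let $V$ be the image of the Jacobian of this network, with the variables of all its neurons varying independently.

A flip of $y$ acts on $\theta$ by an invertible linear map, so $V$ is invariant under flips. It therefore contains its projection onto each character component. By the choice of the $\theta_j$, each of these projections is the whole component. Thus $V=\mathbb R^{2^n}$.

*Step 3: cancellation.* The output of this network depends only on $x$. Sufficiently steep sigmoids approximating the $2^p$ point indicators form a basis of the functions of $x$. So $2^p$ additional neurons cancel the output exactly.

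The enlarged network computes zero and has a surjective Jacobian. By the submersion theorem, networks of this width represent a neighbourhood of zero. Scaling the output weights, they represent every function. The width is at most
$$\frac{2^n}{n+2}+(n+3)2^s+2^p=\frac{2^n}{n+2}+O(2^{2n/3}).\qquad\blacksquare$$

### 4.2 Sigmoid and ReLU Network Approximation

Let $G$ have independent values, uniform on $[0,1)$, at the points of $\{0,1\}^n$. Let $E_\varphi(n,\epsilon)$ be the expected least cost of a function whose uniform distance from $G$ is strictly less than $\epsilon$. The classical device of dithering reduces arbitrary targets to this random one.

**Lemma 6.** *With $j=\lceil\sqrt n\rceil$, we have $D_\varphi(n,\epsilon)\le2^jE_\varphi(n-j,\epsilon)+O(2^n/n^2)$, uniformly in $\epsilon>0$.*

Since $b\to\infty$, a term $O(2^n/n^2)$ is negligible against each expression in Theorem 1(ii). It therefore suffices to prove the upper bounds for $E_\varphi$.

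**Proof of Theorem 1(ii) for $\sigma$ and relu.** Fix an integer $r\ge2$ and put $L=\lfloor(r-1)n/b\rfloor$. Then $L=o(n)$ and
$$r+L\ge(r-1)(n+b)/b.\tag{2}$$
Let $k$ be the least power of two with $k\ge\sqrt{n(r+L)}$. Thus $\sqrt n\le k=o(n)$ and $k/(r+L)\to\infty$. Write the inputs as $(x,y)\in\{0,1\}^m\times\{0,1\}^k$, where $m=n-k$, and call $x$ the *row*.

Partition $\{0,1\}^k$ into spheres, and cut each sphere into $\lceil k/(r+L)\rceil$ blocks of size at most $r+L$. In each block designate $r$ points as *anchors*, or all its points if it has fewer than $r$. Let $H=G+1$ at anchors and $H=G+2r$ elsewhere. The difference $H-G$ depends only on $y$ and has negligible cost, so we approximate $H$.

*Step 1: encoding a row.* Fix a row $x$ and a block, with anchors $y_1,y_2,\dots$. Put $h_i=H(x,y_i)\in[1,2)$ and $Q=2^{(b+1)/r}$. For each non-anchor $y$ in the block, set

- $\mu_i=h_i$ and $R_0=H(x,y)$ for $\sigma$;
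- $\mu_i=1$ and $R_0=H(x,y)-\sum_ih_i$ for relu.

In both cases $0\le R_0<2r+1$. For $i=1,\dots,r$, define
$$\delta_i(y)=Q^{-i}\lfloor Q^iR_{i-1}/\mu_i\rfloor,\qquad R_i=R_{i-1}-\mu_i\delta_i(y).$$
Then $0\le R_i<2Q^{-i}$, and so $R_r<2^{-b}$. Each $Q^i\delta_i(y)$ is an integer in $[0,(2r+1)Q)$, which leaves at most $4rQ$ possibilities.

Associate with the anchor $y_i$ a function of $y$, its *atom*. The atom equals $h_i$ at $y_i$. At a non-anchor $y$ of the block it equals $h_i\delta_i(y)$ for $\sigma$, and $h_i+\delta_i(y)$ for relu. It is zero everywhere else. The atoms of the row sum to $H(x,\cdot)$ with error less than $2^{-b}$.

*Step 2: grouping the rows.* The *label* of an atom is the pair $(y_i,\delta_i)$. It does not include the real number $h_i$. The number of labels is at most
$$2^k(4rQ)^L\le2^{(1-1/r)n+o(n)}.$$
Rows are independent and identically distributed, so Lemma 2 applies to the set of rows using any given label. Each row uses one label per anchor, hence at most $(1+o(1))2^kr/(r+L)$ labels. Summing over labels, the expected number of simplices is at most
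$$(1+o(1))\frac{2^n}{n}\cdot\frac r{r+L}+2^{(1-1/r)n+o(n)}.\tag{3}$$

*Step 3: one neuron per simplex.* Let $A$ be one of these simplices, with label $(y_i,\delta_i)$, and let $v$ be the centre of the sphere containing $y_i$. Consider
$$z(x,y)=K^2\ell_A(x)+K\bigl(1-\operatorname{dist}(y,v)\bigr)+\alpha(x)+\beta(y).$$
The affine function $\alpha$ may be prescribed freely on $A$, and $\beta$ on the sphere. Below, $h_i(x)=H(x,y_i)$.

For relu, take $\alpha=h_i$ on $A$. Take $\beta=0$ at $y_i$, $\beta=\delta_i$ at the non-anchors of the block, and $\beta=-2$ on the rest of the sphere. Use the neuron $\mathrm{relu}(z)$ with $K$ large.

For $\sigma$, fix a large $u$ and take $\alpha=\ln h_i$ on $A$. Take $\beta=0$ at $y_i$, $\beta=\ln\delta_i$ at the non-anchors of the block where $\delta_i>0$, and $\beta=-\ln u$ on the rest of the sphere. Use the limit of $u\,\sigma(z-\ln u)$ as $K\to\infty$. On $A$ times the sphere its value is $e^{\alpha+\beta}/(1+e^{\alpha+\beta}/u)$.

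In each row $x\in A$, the neuron equals the required atom at every $y\ne v$. For $\sigma$ this holds up to an error that vanishes as $u\to\infty$. In each row $x\notin A$, the neuron is an affine function of $y$.

*Step 4: removing the unwanted terms.* Sum all these neurons. The unwanted contributions add up to two functions.

The first is affine in $y$ for each $x$. By Lemma 3(a) it costs at most $(k+1)2^m$.

The second is supported where $y$ is one of the $2^k/k$ centres. By Lemma 3(a) and (c) it costs $O(2^n/(kn))$.

Both bounds are independent of $u$, and both are negligible against the first term of (3). Subtracting the two functions and using (2), we obtain
$$E_\varphi(n,2^{-b})\le\Bigl(\frac r{r-1}+o(1)\Bigr)\frac{2^nb}{n(n+b)}.$$
Since $r$ is arbitrary, the claim follows. $\blacksquare$

### 4.3 Perceptron Network Approximation

A threshold neuron has only one variable that acts continuously, its output weight. The two capacities therefore balance at $b\asymp n^2$, and combining them requires a different encoding.

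**Proof of Theorem 1(ii) for step.** Passing to subsequences, we may assume that $b/n^2$ has a limit in $[0,\infty]$. If the limit is infinite, the bound $2^n$ suffices. Otherwise fix $\eta\in(0,1)$.

*Case 1: $b=o(n^2)$.* Let $k$ be the least power of two with $k\ge n^{3/4}$. Put
$$m'=k+\lceil\sqrt n\rceil,\qquad t'=\lfloor(1-\eta)n/m'\rfloor,\qquad m=n-m'-k.$$
Write the inputs as $(x,x',y)$, with $m$, $m'$ and $k$ coordinates respectively.

Fix a digit position $j\le\lceil b\rceil$, a sphere of $\{0,1\}^k$ with centre $v$, and a row $x$. Classify the points $x'$ by the subset $P$ of the sphere on which the $j$th binary digit of $G(x,x',\cdot)$ is one. Partition every class by Lemma 1, using the same rule in all rows. The number of resulting simplices $A'$ is at most
$$2^{m'}/t'+2^k(m'+1)^{t'}=(1+o(1))2^{m'}/t'.$$
The row uses the corresponding labels $(j,v,P,A')$. There are at most $\lceil b\rceil2^{2k+m't'}\le2^{(1-\eta)n+o(n)}$ possible labels. By Lemma 2, the rows using each label split into simplices $A$, whose expected total number is at most
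$$(1+o(1))\,b\cdot\frac{2^k}k\cdot\frac{2^{m'}}{t'}\cdot\frac{2^m}m=\frac{1+o(1)}{1-\eta}\cdot\frac{2^nb}{n^2}.$$

There is an affine function $\beta$ that is positive exactly on $P\cup\{v\}$. For $v=0$, take $\frac32-\sum_{e_i\in P}y_i-2\sum_{e_i\notin P}y_i$, and flip coordinates for other $v$. For each simplex $A$, use the neuron
$$2^{-j}\,\mathrm{step}\bigl(K^2\ell_A(x)+K\ell_{A'}(x')+\beta(y)\bigr).$$
For large $K$, it equals $2^{-j}1_{A\times A'\times(P\cup\{v\})}$ plus a function of $(x,x')$.

For fixed $j$ and $v$, the sets $A\times A'$ partition the pairs $(x,x')$. So the sum of all the neurons is the $\lceil b\rceil$-digit truncation of $G$, plus a function of $y$, plus a function of $(x,x')$. The last two cost at most $2^k+2^{n-k}$, which is negligible.

*Case 2: $b=\Theta(n^2)$.* Write the inputs as $(x,y)$, with $k=\lceil\sqrt n\rceil$ coordinates in $y$ and $m=n-k$ in $x$. For a flat $A$ and large $K$,
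$$\mathrm{step}\bigl(K\ell_A(x)+\tfrac12-\operatorname{dist}(y,y_0)\bigr)=1_A(x)1[y=y_0]+1[\ell_A(x)>0].$$
All terms depending only on $x$ can be cancelled together, at cost $2^m$. We may therefore treat each column $y_0$ separately and pay one neuron per flat.

Fix a column. Put $q=2^{\lceil b\rceil}$ and $Z(x)=\lfloor qG(x,y_0)\rfloor$. These values are independent and uniform modulo $q$. Let
$$r=\lceil(1+\eta)b/m\rceil,\qquad J=\Bigl\lceil\frac{2^m}{r+(1-\eta)m}\Bigr\rceil.$$
Independently of $G$, choose $r$ disjoint lists of $J$ rows uniformly at random, and call their entries anchors.

Given the lists and the anchor values, let $\pi$ be the law of $Z(a_1)+\dots+Z(a_r)\bmod q$, where the $a_i$ are independent and $a_i$ is uniform in the $i$th list. Two distinct tuples have equal sums with probability $1/q$. Hence $\mathbb E\|\pi\|_2^2\le J^{-r}+1/q$. As in the leftover hash lemma [9] and its application to subset sums [10], Cauchy–Schwarz bounds the expected total variation distance of $\pi$ from uniform by
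$$\tfrac12\sqrt{q/J^r}=2^{-\Omega(n^2)}.$$
Here we used $\log J=m-O(\log n)$.

By maximal coupling, we can give every non-anchor $x$ an independent uniform tuple so that, with probability $1-2^m2^{-\Omega(n^2)}$, every tuple has sum $Z(x)$ modulo $q$. If this fails, we use $2^m$ point indicators for the column, at negligible expected cost.

For an anchor $a$, let $S_a$ consist of $a$ and the non-anchors whose tuple contains $a$. When the coupling succeeds,
$$\sum_a\frac{Z(a)}q\,1_{S_a}=\frac Zq+I,$$
where $I$ takes values in $\{0,\dots,r-1\}$. Applying Lemma 3(b) to its binary digits removes $I$, in all columns together, at cost $O(2^n\log n/n^2)=o(2^n)$. What remains is at distance less than $2^{-b}$ from $G$.

For each fixed position in the lists, the law of $S_a$ is permutation invariant, and $|S_a|-1$ is binomial with mean at most $(1-\eta)m$. With $t\sim m$ as in Lemma 2, Chernoff's bound gives $\mathbb E\lceil|S_a|/t\rceil=1+o(1)$. So the expected number of flats, over all columns, is at most
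$$(1+o(1))2^krJ\le\Bigl(\frac{1+\eta}{1-\eta}+o(1)\Bigr)\frac{2^nb}{n^2+b}.$$
Letting $\eta\to0$ completes both cases. $\blacksquare$

### 4.4 Analysis of the Number of Variables

Expanding a sigmoid network in the monomial kernel gives a reconciling function in the sense of [20]. By Theorem 1(i), this function is onto with $2^n+O(n2^{2n/3})$ variables. By part (ii), $(1+o(1))2^nb/(n+b)$ variables suffice for accuracy $2^{-b}$.

A locally Lipschitz model with fewer than $2^n$ variables has an image of measure zero. So, for exact representation of all targets, no sigmoid or ReLU architecture of any depth saves more than an exponentially small fraction of the variables used by one hidden layer.

We do not claim that the error term in (i) is optimal, and (ii) does not determine the leading constant for a fixed $\epsilon$. The constructions place no bound on the size of the weights.

## 5 Appendix

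**Proof of Lemma 1.** By the Sauer–Shelah lemma [16, 17], a set of more than $\sum_{i<t}\binom mi$ cube points realizes every pattern on some $t$ coordinates. Choose $t$ of its points that project to the unit vectors there. They are affinely independent. If an affine combination of them is a cube point, then its coefficients are zeros and ones with sum one. So the chosen points form a simplex. Remove them and repeat. $\blacksquare$

**Proof of Lemma 2.** Use $\pm1$ coordinates. Odlyzko's theorem [15] concerns $t\le m-10m/\log m$ independent uniform sign vectors $v_i$. It states that their span contains a sign vector other than the $\pm v_i$ with probability $4\binom t3(3/4)^m+O((7/10)^m)$.

A subspace of dimension $i$ contains at most $2^i$ sign vectors, so the $v_i$ are linearly dependent with probability at most $2^{t-m}$. If they are independent, no $-v_i$ is an affine combination of them. Thus a uniformly random set of $t$ points is a simplex with probability $1-o(1/m)$. The same holds for smaller sets, by passing to subsets.

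Order $S$ randomly and cut it into $\lceil|S|/t\rceil$ groups of size at most $t$. Given $|S|$, each group is a uniformly random set of its size. Split every group that is not a simplex into singletons. This adds $o(1)$ parts per group in expectation. $\blacksquare$

**Proof of Lemma 3.** (a) Subtract $K$ times the Hamming distance to the subcube from every pre-activation, and let $K\to\infty$. A constant costs one, which gives the second statement.

(b) The indicator of a flat $A$ equals both $\mathrm{step}(\ell_A+\frac12)-\mathrm{step}(\ell_A-\frac12)$ and $\mathrm{relu}(\ell_A+1)-2\,\mathrm{relu}(\ell_A)+\mathrm{relu}(\ell_A-1)$. The first expression is also a limit of sigmoid networks. So a flat costs at most three.

Take a power of two $k\in(n/8,n/4]$, and put $m=n-k$ and $t=\lfloor m/10\rfloor$. For each sphere of $\{0,1\}^k$, classify the rows by the subset $P$ of the sphere on which the function is one, and apply Lemma 1 to each class. We have $\sum_{i<t}\binom mi\le2^{m/2}$ and $k\le m/3$. The support is therefore partitioned into flats $A\times P$, whose number is at most
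$$\frac{2^k}k\Bigl(\frac{2^m}t+2^{5m/6}\Bigr)=O(2^n/n^2).$$

(c) Partition the cube into $O(2^m/m)$ simplices, using spheres in more than half of the coordinates and fixing the rest. Let $A$ be one of them and let $\alpha$ be affine. As $K\to\infty$,
$$u\,[\sigma(K\ell_A+\alpha)-\sigma(K\ell_A)]\to u\,(\sigma(\alpha)-\tfrac12)1_A,$$
$$\mathrm{relu}(K\ell_A+\alpha)+\mathrm{relu}(K\ell_A-\alpha)-2\,\mathrm{relu}(K\ell_A)\to|\alpha|\,1_A.$$
The first formula realizes every function supported on $A$. The second realizes its positive and negative parts. $\blacksquare$

**Proof of Lemma 4.** Let $\theta_1,\theta_2,\dots$ be independent standard Gaussian vectors. Write $T_i=T(\theta_i)$, $T_I=\sum_{i\in I}T_i$ and $[j]=\{1,\dots,j\}$. An analytic matrix has its maximal rank almost everywhere. So, almost surely, $\dim T_I$ depends only on $|I|$. Likewise, $T_{l+1}$ almost surely attains $\operatorname{rk}(\Lambda)$ when $\Lambda$ is a given function of $\theta_1,\dots,\theta_l$.

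The increments $a_j=\dim T_{[j]}-\dim T_{[j-1]}$ are nonincreasing and at most $h$. Suppose that $a_j=a_{j+1}>0$ for some $j>\rho$.

For $i\notin I$, we have $\dim(T_i\cap T_I)=a_1-a_{|I|+1}$. Thus, when $|I|=j-1$, adding to $I$ one index other than $i$ leaves $T_i\cap T_I$ unchanged. Exchanging indices one at a time shows that $K_i=T_i\cap T_I$ is the same for all such $I$. It has codimension $a_j$ in $T_i$.

Put $U_l=K_{j+1}+\dots+K_l$, which is determined by $\theta_1,\dots,\theta_l$. For some $l$ we have $K_{l+1}\subseteq U_l$, and therefore $\operatorname{rk}(U_l^\perp)\le a_j$.

On the other hand, $U_l\subseteq T_{[j]\setminus\{i\}}$ for every $i\le j$. Adding $T_1,\dots,T_j$ to $U_l$ in turn therefore raises the dimension by at least $a_j$ each time. So
$$\dim U_l^\perp\ge ja_j>\rho\operatorname{rk}(U_l^\perp),$$
contrary to the hypothesis.

Hence the increments decrease strictly from index $\lfloor\rho\rfloor+1$ until they reach zero, and $a_{J+1}=0$. This gives $\operatorname{rk}(T_{[J]}^\perp)=0$, so $T_{[J]}^\perp=0$ by the hypothesis. $\blacksquare$

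**Proof of Lemma 5.** Let $a_i,a_i'$ be the bits of $a,a'$, and let $\gamma_0=0,\gamma_1,\dots,\gamma_{s+1}$ be the carries of the addition. Then $d_i=a_i+a_i'+\gamma_i-2\gamma_{i+1}$ for $i\le s$, and $d_{s+1}=\gamma_{s+1}$. An invertible linear map therefore takes $\Gamma(x)$ to $(1,x,\gamma_1,\dots,\gamma_{s+1})$.

Let $B$ be nonempty, with $\dim\operatorname{span}\Gamma(B)=n+2-j$, where $0\le j\le n+1$. Its points satisfy $j$ affine equations in $(x,\gamma)$ with independent linear parts.

Reveal a uniform $x$ in stages: first the triples $(a_i,a_i',\gamma_{i+1})$ for $i=0,\dots,s$, then the remaining bits one at a time. By elimination, we may assume that the equations have distinct last variables. These variables lie in at least $j/3$ stages.

Given the past, each triple is uniform on the graph of AND or of OR, which consists of four affinely independent points of $\mathbb R^3$. Each remaining bit is uniform. An equation that ends in the current stage thus holds with conditional probability at most $3/4$. Consequently
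$$|B|\le2^p(3/4)^{j/3}\le2^p\Bigl(1-\frac j{n+2}\Bigr).$$
For large $n$, the last inequality holds at $j=0$ and at $j=n+1$, and hence between them by convexity. $\blacksquare$

**Proof of Lemma 6.** Write the inputs as $(x,z)$, with $j$ coordinates in $z$. Let the values $W(x)$ be independent and uniform on $[0,1)$. Decompose
$$g(x,z)+W(x)=G_z(x)+I(x,z),$$
where $G_z(x)\in[0,1)$ and $I(x,z)\in\{-1,0,1\}$.

For each fixed $z$, the values of $G_z$ are independent and uniform. By Lemma 3(a) and linearity of expectation, some choice of $W$ lets us approximate $(x,z)\mapsto G_z(x)$, with error less than $\epsilon$, at cost at most $2^jE_\varphi(n-j,\epsilon)$. The function $W$ costs at most $2^{n-j}$, and $I$ costs $O(2^n/n^2)$ by Lemma 3(b). Since the error is strictly less than $\epsilon$, the resulting limit of networks can be replaced by an actual network of the same width. $\blacksquare$

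## References

[1] J. Aaronson, C. Groenland, A. Grzesik, T. Johnston, and B. Kielak. Exact hyperplane covers for subsets of the hypercube. arXiv:2010.00315.

[2] B. Ådlandsvik. Joins and higher secant varieties. *Math. Scand.*, 1987.

[3] P. Bartlett and R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Comput.*, 1996.

[4] G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. arXiv:1402.2371.

[5] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. Preprint, 2023.

[6] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. In *NeurIPS*, 2020.

[7] J. Buczyński and M. Michałek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052.

[8] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 2008.

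[9] R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.

[10] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.

[11] T. Johnston. Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes. arXiv:2612.40891.

[12] O. Lupanov. A method of circuit synthesis. *Izv. VUZ Radiofizika*, 1958.

[13] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.

[14] G. Montúfar and J. Rauh. Hierarchical models as marginals of hierarchical models. *Int. J. Approx. Reason.*, 2017.

[15] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 1988.

[16] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.

[17] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 1972.

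[18] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[19] J. Zhang, Y. Zhang, M. Hong, R. Sun, and Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. In *NeurIPS*, 2021.

[20] J. Zhang, L. Cui, and F. B. Gouza. Reconciled polynomial machine: a unified representation of shallow and deep learning models. arXiv:1805.07507.
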